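\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pu}{\mathcal{P}_{u}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Uniform Error Bound for Regularized Quantile Regression with Interactive Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the main theorem of \citet{feng19}, which bounds the error of nuclear norm penalized panel quantile regression uniformly over quantile levels. We subtract a multiple of the penalty from the empirical process before taking its supremum. What remains has so small a mean that Markov's inequality controls it on a whole grid of quantile levels, and monotonicity of quantiles covers the levels in between. The resulting inequality yields the cone condition and the rate together. The only tail bounds needed are Markov's and Hoeffding's. The proof also removes a logarithmic factor from the bound and dispenses with the assumption that the parameters are Lipschitz in the quantile level.
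\end{abstract}

\section{Introduction}

Interactive fixed effects let common shocks reach the units of a panel with different intensities, and quantile regression lets their impact vary across the distribution of the outcome. \citet{feng19}, published as \citet{feng24}, estimates a model with both features by adding a nuclear norm penalty to the check loss. Theorem 1 of that paper bounds the estimation error simultaneously over a compact set of quantile levels.\footnote{Numbered results and assumptions of Feng refer to the preprint.} Its proof first places the error in a cone by a uniform analysis of the score matrix. It then bounds an empirical process over that cone by a second, longer probabilistic argument.

In this paper, we prove the theorem from a single lower bound on the sample loss. To see the idea, ignore the covariates and fix the quantile level. Let $M(\Delta_L)$ be the amount by which the excess check loss at a perturbation $\Delta_L$ falls short of its mean, and let $\varepsilon$ be a matrix of independent random signs. The usual proof of the contraction inequality tolerates an arbitrary additive term, so that, with suprema over a ball around zero,
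\[
\E\sup_{\Delta_L}\big\{M(\Delta_L)-a\|\Delta_L\|_*\big\}\le \E\sup_{\Delta_L}\big\{\langle\varepsilon,\Delta_L\rangle-a\|\Delta_L\|_*\big\}.
\]
The supremum on the right is zero unless the spectral norm of $\varepsilon$ exceeds $a$, which is exponentially unlikely when $a$ is a suitable fraction of the penalty level. The supremum on the left is nonnegative. Markov's inequality therefore shows that it is negligible, with enough room for a union bound over many quantile levels. Since no cone has been imposed, the cone condition can be read off afterwards.

Our result belongs to the literature on low-rank panel quantile regression. \citet{bcmw} allow high-dimensional covariates, and \citet{wsz} allow low-rank slope matrices. Both permit serial dependence, which we do not, and both work at a fixed quantile level. For uniformity, \citet{feng19} follows \citet{bc} in assuming that the parameters are Lipschitz in the level. We use instead the monotone bracketing familiar from the Glivenko--Cantelli theorem. Feng already applies this device to the score matrix; we apply it to the loss.

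We also draw on the theory of penalized estimation with Lipschitz losses. The contraction inequality is due to \citet{lt}, and our Lemma \ref{lem.compare} adapts the proof of \citet{mz}; see also \citet{maurer}. Suprema with a subtracted offset are used by \citet{lrs} and \citet{frs}. Bounds on the empirical process by a multiple of the penalty plus a remainder appear in \citet{ev}. Localization by convexity is standard \citep{vdg08}, as is the decomposition of the nuclear norm that we use \citep{rfp}. Our contribution is to combine these devices so that neither a score bound nor a deviation inequality for the empirical process is needed.

Section \ref{sec.model} recalls the model. Section \ref{sec.preview} gives the assumptions and the two lemmas, Section \ref{sec.main} states the theorem, and Section \ref{sec.conclude} closes. Appendix \ref{app.compare} compares the argument with earlier ones, and Appendix \ref{app.proofs} contains the complete proof.

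\subsection*{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms; on vectors, $\|\cdot\|_F$ is the Euclidean norm. Also $\langle A,A'\rangle=\sum_{i,t}A_{it}A'_{it}$, $x\lor y=\max(x,y)$, $x\land y=\min(x,y)$ and $x_+=x\lor0$. Throughout,
\[
n=NT,\qquad m=N\lor T,
\]
limits are taken as $N,T\to\infty$, and w.p.a.1 means with probability approaching one. Named constants do not depend on $N$ or $T$. For independent uniform signs $\varepsilon_k$, Hoeffding's inequality states that $\Prob(\sum_k c_k\varepsilon_k>x)\le\exp(-x^2/(2\sum_kc_k^2))$ for $x>0$.

\section{The Model and the Estimator}\label{sec.model}

The data are an outcome matrix $Y$ and covariate matrices $X_1,\dots,X_p$, all $N\times T$, where $p\ge1$ may grow. Let $\U\subset(0,1)$ be compact, and let $W$ collect the covariates and the fixed effects at all levels in $\U$. Almost surely, the matrix of conditional $u$-quantiles of the $Y_{it}$ given $W$ is
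\[
q(u)=\sum_{j=1}^pX_j\beta_{0,j}(u)+L_0(u),\qquad u\in\U,
\]
where the fixed effect matrix $L_0(u)$ has rank at most $r(u)\le\bar r$. Each entry $q_{it}(u)$, being a quantile, is nondecreasing in $u$. Put $V(u)=Y-q(u)$.

Let $\rho_u(z)=z(u-\ind\{z\le0\})$ and $\bm\rho_u(Z)=\sum_{i,t}\rho_u(Z_{it})$. Given $\alpha_{NT}\ge1$, which may diverge, the estimator is any
\begin{equation}\label{eq.est}
(\hat\beta(u),\hat L(u))\in\mathop{\arg\min}_{\beta\in\R^p,\ \|L\|_\infty\le\alpha_{NT}}\ \frac1n\bm\rho_u\Big(Y-\sum_{j=1}^pX_j\beta_j-L\Big)+\lambda\|L\|_*.
\end{equation}

To specify $\lambda$, let $\varepsilon$ be an $N\times T$ matrix of independent uniform signs. Let $C_{sp}$ be any constant such that, for some constants $c_1,c_2>0$,
\begin{equation}\label{eq.sp}
\Prob\big(\|\varepsilon\|>C_{sp}\sqrt m\big)\le c_1e^{-c_2m}.
\end{equation}
The standard net argument shows that $C_{sp}=6$ will do. Indeed, the unit spheres of $\R^N$ and $\R^T$ have $1/4$-nets with at most $9^N$ and $9^T$ points, and $\|\varepsilon\|\le2\max x^\top\varepsilon y$ over these nets. Hoeffding's inequality then bounds the probability by $81^me^{-9m/2}\le e^{-m/10}$. We fix any constant $C_{op}>C_{sp}$ and set
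\begin{equation}\label{eq.lambda}
\lambda=2C_{op}\sqrt m/n.
\end{equation}

\begin{rem}\label{rem.lambda}
This includes the penalty of \citet{feng19}. That penalty has the form \eqref{eq.lambda}, with $C_{op}$ so large that the exponential spectral norm bound for matrices with independent centered entries in $[-1,1]$ applies at the threshold $(C_{op}-2)\sqrt m$. For it, \eqref{eq.sp} holds with $C_{sp}=C_{op}-2$.
\end{rem}

\section{Preview of the Main Result and Proof Strategy}\label{sec.preview}

For a perturbation $\Delta=(\Delta_\beta,\Delta_L)\in\R^p\times\R^{N\times T}$, define its size and its effect on the fitted values by
\[
\|\Delta\|_e^2=\|\Delta_\beta\|_F^2+\frac1n\|\Delta_L\|_F^2,\qquad D=D(\Delta)=\sum_{j=1}^pX_j\Delta_{\beta,j}+\Delta_L.
\]
We will show that the error $\hat\Delta(u)=(\hat\beta(u)-\beta_0(u),\hat L(u)-L_0(u))$ has size at most a constant times $\alpha_{NT}\tau$ for all $u\in\U$, where
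\[
\tau=\sqrt{\frac{p\log(pn)}{n}}\lor\sqrt{\frac{\bar r}{N\land T}}.
\]
We use the first four assumptions of \citet{feng19}, the third in a weaker form.

\begin{assumption}\label{as.indep}
i) Given $W$, the entries of $Y$ (equivalently, of each $V(u)$) are independent. ii) For a constant $C_X>0$, $\max_j\|X_j\|_F^2\le C_Xn$ w.p.a.1.
\end{assumption}

\begin{assumption}\label{as.dens}
For constants $\delta,\underline f>0$, almost surely, every $V_{it}(u)$ with $u\in\U$ has a conditional density given $W$ that is at least $\underline f$ on $[-\delta,\delta]$.
\end{assumption}

\begin{assumption}\label{as.bound}
i) $\sup_{u\in\U}\|L_0(u)\|_\infty\le\alpha_{NT}$ w.p.a.1. ii) $\tau\sum_j\|X_j\|_\infty=o_p(1)$.
\end{assumption}

The identification condition refers to a cone. Take a singular value decomposition $L_0(u)=R\Sigma S^\top$, where $R=R(u)$ and $S=S(u)$ have $r(u)$ orthonormal columns, and define the orthogonal projection
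\[
\Pu M=RR^\top M+(I-RR^\top)MSS^\top .
\]
With $C_{Cone}=\sqrt{2C_X}/C_{op}$ and $\kappa=C_{Cone}\sqrt{p(N\land T)\log(pn)}$, Feng's cone is
\[
\mathcal R_u=\big\{\Delta:\ \|\Delta_L\|_*\le4\|\Pu\Delta_L\|_*+\kappa\|\Delta_\beta\|_F\big\}.
\]

\begin{assumption}\label{as.id}
i) The least eigenvalue of $\sum_{i,t}X_{it}X_{it}^\top/n$, where $X_{it}=(X_{j,it})_{j\le p}$, has a probability limit $\sigma_{min}^2>0$. ii) For a constant $C_{RSC}>0$, w.p.a.1, all $u\in\U$ and $\Delta\in\mathcal R_u$ satisfy
\[
\|D\|_F^2\ge C_{RSC}\Big(\Big\|\sum_jX_j\Delta_{\beta,j}\Big\|_F^2+\|\Delta_L\|_F^2\Big).
\]
\end{assumption}

\subsection{Proof Strategy}

By convexity, it is enough to show that the objective exceeds its value at the truth everywhere on a sphere $\|\Delta\|_e=\gamma$. We obtain the lower bound needed for this in two steps.

\subsubsection{Step 1}
The first lemma carries out symmetrization and contraction at once. The function $G$, which will be minus a weighted norm, passes through unchanged.

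\begin{lem}\label{lem.compare}
Let $G,d_1,\dots,d_n$ be continuous real functions on a compact subset $\Theta$ of a Euclidean space. Let $h_1,\dots,h_n$ be independent random continuous functions on $\R$ with $h_k(0)=0$ and $\E h_k(x)=0$ for all $x$. Suppose that the difference of any two realizations of $h_k$ is $1$-Lipschitz. Then, for independent uniform signs $\varepsilon_k$,
\[
\E\sup_{\theta\in\Theta}\Big\{G(\theta)+\sum_kh_k(d_k(\theta))\Big\}\le\E\sup_{\theta\in\Theta}\Big\{G(\theta)+\sum_k\varepsilon_kd_k(\theta)\Big\}.
\]
\end{lem}
\noindent The proof is in Appendix \ref{app.lem1}.

\subsubsection{Step 2}
Next we cut $\U$ into about $\sqrt n$ cells. Within a cell, the excess loss of an observation is bounded below, up to a small error, by its value at the lowest level if the fitted value moves up, and at the highest level if it moves down. One application of Lemma \ref{lem.compare} per cell gives the following. Let
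\begin{equation}\label{eq.a}
B=\sqrt{2C_Xpn\log(pn)},\qquad a_\beta=B+\sqrt{C_Xpn}+\sqrt n,\qquad a_L=C_{sp}\sqrt m+2.
\end{equation}

\begin{lem}\label{lem.lower}
Suppose that Assumptions \ref{as.indep} and \ref{as.dens} hold and $p\le n$. Let $\gamma>0$ be any nonrandom sequence, and put $C_{min}=\underline f(1\land\delta)/6$. Then w.p.a.1, for all $u\in\U$ and all $\Delta$ with $\|\Delta\|_e=\gamma$ and $\|D\|_\infty\le3\alpha_{NT}$,
\begin{equation}\label{eq.lower}
\bm\rho_u(V(u)-D)-\bm\rho_u(V(u))\ge\frac{C_{min}}{\alpha_{NT}}\|D\|_F^2-a_L\|\Delta_L\|_*-a_\beta\|\Delta_\beta\|_F.
\end{equation}
\end{lem}
\noindent The proof is in Appendix \ref{app.lem2}. Everything after this lemma is deterministic.

\section{Main Result and Its Consequences}\label{sec.main}

\begin{thm}\label{thm.main}
Let Assumptions \ref{as.indep}--\ref{as.id} hold and let $\lambda$ be given by \eqref{eq.lambda}. Then w.p.a.1,
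\begin{multline}\label{eq.main}
\sup_{u\in\U}\Big(\|\hat\beta(u)-\beta_0(u)\|_F^2+\frac1{NT}\|\hat L(u)-L_0(u)\|_F^2\Big)\\
\le\gamma^2:=C_{error}^2\,\alpha_{NT}^2\Big(\frac{p\log(pNT)}{NT}\lor\frac{\bar r}{N\land T}\Big),
\end{multline}
where
\[
C_{error}=\frac{12C_{op}+3\sqrt{C_X}}{C_{min}C_{RSC}\,\big(1\land(\sigma_{min}^2/2)\big)}.
\]
\end{thm}
\noindent The proof is in Appendix \ref{app.thm}.

\subsection{On the Original Bound}
Theorem 1 of \citet{feng19} asserts \eqref{eq.main} with $\alpha_{NT}^4\log(NT)$ in place of $\alpha_{NT}^2$, and with a constant that likewise increases in $1/\underline f$, $1/C_{RSC}$ and $1/\sigma_{min}^2$. Its penalty is covered by Remark \ref{rem.lambda}. Its hypotheses include Assumptions \ref{as.indep}, \ref{as.dens}, \ref{as.bound} i) and \ref{as.id}, with the same cone, and the condition
\[
\alpha_{NT}\sqrt{\log(NT)}\;\tau\sum_j\|X_j\|_\infty=o_p(1),
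\]
which implies Assumption \ref{as.bound} ii). Since $\alpha_{NT}\ge1$ and $\log(NT)\to\infty$, Theorem \ref{thm.main} implies Feng's theorem, whatever the value of its constant. Two hypotheses of that theorem are not used: the Lipschitz continuity of $\beta_0(\cdot)$ and $L_0(\cdot)$ (Assumption 5 there), and the requirement that the bound tend to zero.

\subsection{On the Rank Estimator}
Feng's corollaries inherit the sharper bound. By Weyl's inequality, on the event \eqref{eq.main} each singular value of $\hat L(u)$ is within $\sqrt n\gamma$ of the corresponding one of $L_0(u)$. Take a threshold $C_r>\sqrt n\gamma$, and suppose that w.p.a.1 the nonzero singular values of all the $L_0(u)$ exceed $2C_r$. Then w.p.a.1, counting the singular values of $\hat L(u)$ above $C_r$ gives the rank of $L_0(u)$ for every $u\in\U$.

\section{Concluding Remarks}\label{sec.conclude}
The uniform error bound follows from one inequality for the sample loss, and its uniformity comes from the monotonicity of quantiles alone. We have kept the conditional independence, the restricted strong convexity and the constraint $\|L\|_\infty\le\alpha_{NT}$ of the original theorem. Independence enters only through Lemma \ref{lem.compare}, so that is the step an extension to dependent data would have to replace.

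\appendix

\section{Comparison with Earlier Approaches}\label{app.compare}

The only earlier proof of the uniform bound that we know is Feng's. It bounds the spectral norm of the score matrix and its inner products with the covariates uniformly in $u$, using a net of quantile levels for each, and deduces the cone condition (Lemma 1 there). It bounds the expected loss from below (Lemma 2). Finally it bounds the empirical process on the cone (Lemma 3). That step uses symmetrization for probabilities, a split into three processes, a third net, the Lipschitz assumption, an enlargement of the cone and the ball, and contraction for exponential moments. In our proof the score analysis disappears, the expected loss is handled by \eqref{eq.mean}, and the empirical process by \eqref{eq.EZ}, with a single grid.

General treatments of Lipschitz losses concern one loss function at a time. They typically combine symmetrization and contraction with a deviation inequality for suprema and a peeling argument \citep{ev,acl}. Convexity can replace the peeling \citep{vdg08,cll}, but the deviation inequality remains. Adapting them to the present problem would also require an argument for uniformity in $u$. Here the deviation inequality is unnecessary because the mean of the supremum in \eqref{eq.Z} is far below the error that we can tolerate.

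\section{Proofs}\label{app.proofs}

\subsection{Proof of Lemma \ref{lem.compare}}\label{app.lem1}
The hypotheses give $|h_k(x)|\le|x|$, so all the suprema are bounded. Take the signs independent of the $h_k$. We replace $h_k(d_k)$ by $\varepsilon_kd_k$ for one $k$ at a time, conditioning on the other summands and absorbing them into $G$. It thus suffices to treat a single summand $h(d)$.

Let $\tilde h$ be an independent copy of $h$. Then $H=h-\tilde h$ is $1$-Lipschitz and has the same law as $-H$. By Jensen's inequality and this symmetry,
\begin{align*}
2\,\E\sup\{G+h(d)\}&\le\E\sup\{G+H(d)\}+\E\sup\{G-H(d)\}\\
&=\E\sup_{\theta,\theta'}\big\{G(\theta)+G(\theta')+H(d(\theta))-H(d(\theta'))\big\}\\
&\le\sup_{\theta,\theta'}\big\{G(\theta)+G(\theta')+|d(\theta)-d(\theta')|\big\}.
\end{align*}
Since $\theta$ and $\theta'$ can be exchanged, the absolute value may be dropped. The last line is then $\sup\{G+d\}+\sup\{G-d\}=2\,\E\sup\{G+\varepsilon_1d\}$.\qed

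\subsection{Proof of Lemma \ref{lem.lower}}\label{app.lem2}
We condition throughout on a value of $W$ with $\max_j\|X_j\|_F^2\le C_Xn$; the probability bound below does not depend on that value. The excess loss of one observation is, in the integral form of \citet{knight},
\[
\ell_{u,it}(x):=\rho_u(V_{it}(u)-x)-\rho_u(V_{it}(u))=\int_0^x\big(\ind\{Y_{it}\le q_{it}(u)+s\}-u\big)\,ds.
\]

\textbf{Reduction to finitely many levels.} Cover $[0,1]$ by $\lceil\sqrt n\rceil$ closed intervals of length $1/\sqrt n$, and call their nonempty intersections with $\U$ cells. Fix a cell, let $v$ and $w$ be its least and greatest elements, and set
\[
g_{it}(x)=\ell_{v,it}(x)\ \text{ for }x\ge0,\qquad g_{it}(x)=\ell_{w,it}(x)\ \text{ for }x<0.
\]
For $u$ in the cell we have $q_{it}(v)\le q_{it}(u)\le q_{it}(w)$. Comparing the integrands gives
\begin{equation}\label{eq.bracket}
\ell_{u,it}(x)\ge g_{it}(x)-|x|/\sqrt n\qquad\text{for all }x\in\R.
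\end{equation}
For $s\ge0$, Assumption \ref{as.dens} shows that both $\Prob(V_{it}(v)\le s)-v$ and $w-\Prob(V_{it}(w)\le-s)$ are at least $\underline f(s\land\delta)$. Moreover $s\land\delta\ge s(1\land\delta)/(3\alpha_{NT})$ for $0\le s\le3\alpha_{NT}$. Hence
\begin{equation}\label{eq.mean}
\E g_{it}(x)\ge\underline f\int_0^{|x|}(s\land\delta)\,ds\ge\frac{C_{min}}{\alpha_{NT}}x^2\qquad\text{for }|x|\le3\alpha_{NT}.
\end{equation}

\textbf{Bound for one cell.} Let $h_{it}=\E g_{it}-g_{it}$ and
\begin{equation}\label{eq.Z}
Z=\sup_{\|\Delta\|_e\le\gamma}\Big\{\sum_{i,t}h_{it}(D_{it})-C_{sp}\sqrt m\,\|\Delta_L\|_*-B\|\Delta_\beta\|_F\Big\}.
\end{equation}
Taking $\Delta=0$ shows that $Z\ge0$. The $h_{it}$ are independent and centered, and they vanish at zero. Two realizations of $h_{it}$ differ by the integral of a difference of two indicators, which is $1$-Lipschitz. So Lemma \ref{lem.compare} lets us replace the sum in \eqref{eq.Z} by $\langle\varepsilon,D\rangle$ when bounding $\E Z$. Now
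\[
\langle\varepsilon,D\rangle\le\|\varepsilon\|\,\|\Delta_L\|_*+\sqrt p\max_j|\langle\varepsilon,X_j\rangle|\,\|\Delta_\beta\|_F,
\]
and on the ball we have $\|\Delta_L\|_*\le\sqrt n\|\Delta_L\|_F\le n\gamma$ and $\|\Delta_\beta\|_F\le\gamma$. Therefore
\begin{align}
\frac{\E Z}{\gamma}&\le n\,\E\big(\|\varepsilon\|-C_{sp}\sqrt m\big)_++\sum_{j=1}^p\E\big(\sqrt p\,|\langle\varepsilon,X_j\rangle|-B\big)_+\notag\\
&\le c_1n^{3/2}e^{-c_2m}+2p\int_B^\infty\frac xB\,e^{-x^2/(2C_Xpn)}\,dx\notag\\
&=c_1n^{3/2}e^{-c_2m}+\sqrt{\frac{2C_Xp}{n\log(pn)}}=:\eta_{NT}.\label{eq.EZ}
\end{align}
The second line uses \eqref{eq.sp} with $\|\varepsilon\|\le\sqrt n$, and Hoeffding's inequality with $x/B\ge1$. Since $p\le n\le m^2$, we have $\eta_{NT}\to0$.

\textbf{Union over the cells.} By Markov's inequality, $\Prob(Z>\sqrt n\gamma)\le\eta_{NT}/\sqrt n$. There are at most $2\sqrt n$ cells, so with probability at least $1-2\eta_{NT}$ we have $Z\le\sqrt n\gamma$ in all of them. On this event, let $u$ and $\Delta$ be as in the lemma. Then \eqref{eq.bracket}, \eqref{eq.mean}, \eqref{eq.Z} and $\sum_{i,t}|D_{it}|\le\sqrt n\|D\|_F$ give
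\[
\sum_{i,t}\ell_{u,it}(D_{it})\ge\frac{C_{min}}{\alpha_{NT}}\|D\|_F^2-C_{sp}\sqrt m\,\|\Delta_L\|_*-B\|\Delta_\beta\|_F-\|D\|_F-\sqrt n\gamma.
\]
This implies \eqref{eq.lower}, because
\[
\|D\|_F\le\|\Delta_L\|_*+\sqrt{C_Xpn}\,\|\Delta_\beta\|_F\quad\text{and}\quad\sqrt n\gamma=\sqrt n\|\Delta\|_e\le\|\Delta_L\|_*+\sqrt n\,\|\Delta_\beta\|_F.
\]
Assumption \ref{as.indep} ii) removes the conditioning.\qed

\subsection{Proof of Theorem \ref{thm.main}}\label{app.thm}
Here $\gamma=C_{error}\alpha_{NT}\tau$. The matrix in Assumption \ref{as.id} i) has rank at most $n$, so $p\le n$ eventually and Lemma \ref{lem.lower} applies. We work on the event where its conclusion and the inequalities of Assumptions \ref{as.bound} i) and \ref{as.id} ii) hold, $\gamma\sum_j\|X_j\|_\infty\le\alpha_{NT}$, and the least eigenvalue is at least $\sigma_{min}^2/2$. This event occurs w.p.a.1.

Put $A=n\lambda-a_L$ and note that $B=\kappa n\lambda/2$. By \eqref{eq.lambda} and \eqref{eq.a}, $A/(n\lambda/2)\to2-C_{sp}/C_{op}>1$, while $a_\beta/B\to1$. For large $N$ and $T$, therefore,
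\begin{equation}\label{eq.A}
n\lambda/2\le A\le n\lambda\qquad\text{and}\qquad a_\beta\le\kappa A.
\end{equation}

Suppose that $\|\hat\Delta(u)\|_e>\gamma$ for some $u\in\U$, and let $\Delta=\gamma\hat\Delta(u)/\|\hat\Delta(u)\|_e$. Then $\|\Delta_L\|_\infty\le2\alpha_{NT}$ and $\|\Delta_\beta\|_F\le\gamma$, so $\|D\|_\infty\le3\alpha_{NT}$. The true parameter is feasible in \eqref{eq.est} and the objective is convex. Writing $L_0=L_0(u)$, we get
\begin{equation}\label{eq.basic}
\bm\rho_u(V(u)-D)-\bm\rho_u(V(u))\le n\lambda\big(\|L_0\|_*-\|L_0+\Delta_L\|_*\big).
\end{equation}
The row and column spaces of $\Delta_L-\Pu\Delta_L=(I-RR^\top)\Delta_L(I-SS^\top)$ are orthogonal to those of $L_0$, so the nuclear norms of these two matrices add. By the triangle inequality,
\begin{align*}
\|L_0+\Delta_L\|_*&\ge\|L_0\|_*+\|\Delta_L-\Pu\Delta_L\|_*-\|\Pu\Delta_L\|_*\\
&\ge\|L_0\|_*+\|\Delta_L\|_*-2\|\Pu\Delta_L\|_*.
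\end{align*}
Combining this with \eqref{eq.basic}, \eqref{eq.lower} and then \eqref{eq.A}, we obtain
\begin{align}
\frac{C_{min}}{\alpha_{NT}}\|D\|_F^2&\le2n\lambda\|\Pu\Delta_L\|_*+a_\beta\|\Delta_\beta\|_F-A\|\Delta_L\|_*\notag\\
&\le A\big(4\|\Pu\Delta_L\|_*+\kappa\|\Delta_\beta\|_F-\|\Delta_L\|_*\big).\label{eq.key}
\end{align}

The left side is nonnegative, so $\Delta\in\mathcal R_u$. Assumption \ref{as.id} then gives $\|D\|_F^2\ge C_{RSC}(1\land(\sigma_{min}^2/2))\,n\gamma^2$. On the right side, $\Pu\Delta_L$ has rank at most $2\bar r$, so $\|\Pu\Delta_L\|_*\le\sqrt{2\bar r}\,\|\Delta_L\|_F\le\sqrt{2\bar rn}\,\gamma$. Dividing \eqref{eq.key} by $n\gamma$ and using $A\le n\lambda$ yields
\[
\big(12C_{op}+3\sqrt{C_X}\big)\tau\le\lambda\big(4\sqrt{2\bar rn}+\kappa\big)=8\sqrt2\,C_{op}\sqrt{\frac{\bar r}{N\land T}}+2\sqrt{2C_X}\sqrt{\frac{p\log(pn)}{n}}.
\]
This is impossible, since $8\sqrt2<12$ and $2\sqrt2<3$. Hence $\|\hat\Delta(u)\|_e\le\gamma$ for every $u\in\U$.\qed

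\begin{thebibliography}{99}

\bibitem[Alquier et al.(2019)]{acl}
Alquier, P., V. Cottet and G. Lecu\'e (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Annals of Statistics} 47. arXiv:1702.01402.

\bibitem[Belloni et al.(2019)]{bcmw}
Belloni, A., M. Chen, O. H. Madrid Padilla and Z. Wang (2019). High dimensional latent panel quantile regression with an application to asset pricing. arXiv:1912.02151.

\bibitem[Belloni and Chernozhukov(2011)]{bc}
Belloni, A. and V. Chernozhukov (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Annals of Statistics} 39, 82--130.

\bibitem[Chinot et al.(2019)]{cll}
Chinot, G., G. Lecu\'e and M. Lerasle (2019). Robust high dimensional learning for Lipschitz and convex losses. arXiv:1905.04281.

\bibitem[Elsener and van de Geer(2018)]{ev}
Elsener, A. and S. van de Geer (2018). Robust low-rank matrix estimation. \emph{Annals of Statistics} 46. arXiv:1603.09071.

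\bibitem[Feng(2019)]{feng19}
Feng, J. (2019). Regularized quantile regression with interactive fixed effects. arXiv:1911.00166.

\bibitem[Feng(2024)]{feng24}
Feng, J. (2024). Nuclear norm regularized quantile regression with interactive fixed effects. \emph{Econometric Theory} 40.

\bibitem[Foster et al.(2015)]{frs}
Foster, D. J., A. Rakhlin and K. Sridharan (2015). Adaptive online learning. \emph{Advances in Neural Information Processing Systems} 28.

\bibitem[Knight(1998)]{knight}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} 26, 755--770.

\bibitem[Ledoux and Talagrand(1991)]{lt}
Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Liang et al.(2015)]{lrs}
Liang, T., A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Conference on Learning Theory}. arXiv:1502.06134.

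\bibitem[Maurer(2016)]{maurer}
Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

\bibitem[Meir and Zhang(2003)]{mz}
Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research} 4, 839--860.

\bibitem[Recht et al.(2010)]{rfp}
Recht, B., M. Fazel and P. A. Parrilo (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review} 52, 471--501.

\bibitem[van de Geer(2008)]{vdg08}
van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Annals of Statistics} 36, 614--645.

\bibitem[Wang et al.(2022)]{wsz}
Wang, Y., L. Su and Y. Zhang (2022). Low-rank panel quantile regression: estimation and inference. arXiv:2210.11062.

\end{thebibliography}
\end{document}
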